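# Limits of Momentum in Graph Regularized NMF with $\ell_{2,0}$-norm: Local Lower Bounds from the Zeros of the Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal alternating linearized minimization (accPALM) was proposed by Wang and Min for graph regularized nonnegative matrix factorization (NMF) with a row-sparsity constraint. We study how much its momentum can gain on a given instance, near a local minimizer with full-rank factors and a stable feature set. Step sizes are set by the block Lipschitz constants, and the momenta may be any numbers in $[0,1]$, even ones chosen with knowledge of the solution. We prove a lower bound on the number of iterations needed to quarter the objective gap from every nearby start. Under a standard second-order condition, constant momentum without the descent test attains it up to an absolute factor. When the selected features are fitted exactly, the bound is at least $\frac23(1/\tau-1)$, where $\tau>0$ is the leverage of the features and samples whose factor entries include a zero. This holds however well conditioned the factors are. For small $\tau$, slow convergence persists forever from a relatively open set of starts. On the usual random low-rank NMF model with fixed rank $r\ge2$ and $n$ samples, with high probability there is a global minimizer where the best momentum rule needs order $n$ iterations, as PALM does. Extrapolating both factors in the first gradient, without the descent test, needs $O(\sqrt n)$.

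## 1 Introduction

Nonnegative matrix factorization [2] approximates a data matrix by a product $WH$ of two nonnegative factors. Graph regularized NMF (GNMF) [3] adds a penalty that asks neighboring samples to have similar columns in $H$. Wang and Min [1] also limit the number of nonzero rows of $W$, so that the model selects features. They solve it by PALM [4] and by an accelerated version, accPALM.

Their experiments show faster convergence as the momentum grows, and the fastest convergence when it is adapted during the run. Their rate theorem, however, has unspecified constants and does not separate accPALM from PALM. This leaves open how much a better momentum rule could gain, and which property of the data limits the gain.

Our starting point is a difference within [1]. Algorithm 3 there evaluates the $W$-gradient at the current factor $H^k$, whereas the proofs of Lemmas 1 and 2 evaluate it at the extrapolated factor $\widetilde H^k$. We show that the first choice cannot overcome the coupling between the two factors. In NMF this coupling is governed by the zeros of the factors. Mixing the columns of $W$ and unmixing the rows of $H$ leaves $WH$ unchanged, and only the zeros resist this motion. If there are few of them, accPALM corrects a mixing error slowly.

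All our results are local. They concern minimizers with full-rank factors and a stable feature set (Assumption 1), Lipschitz step sizes, and momenta in $[0,1]$. The contributions are as follows.

1. At every such minimizer, we bound from below the iteration count of all momentum rules. Under a second-order condition (Assumption 2), the bound is attained up to an absolute factor by the iteration without its descent test (Theorem 1).
2. When the selected features are fitted exactly, we bound the coupling from below by $2/\tau-2$, where $\tau>0$ measures the leverage of the zeros. The leading constant is sharp (Theorem 2).
3. If $\tau$ is also small relative to the conditioning of the factors, the linear rate $P$ in Theorem 2 of [1] cannot be below $e^{-64\tau}$ on a relatively open set of starts, whatever the momenta (Theorem 3).
4. We obtain lower bounds that grow linearly with the size of the data for two random models with well-conditioned factors (Section 4).

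## 2 Related work

### 2.1 NMF and GNMF

Let $X\in\mathbb R_+^{p\times n}$, let $L$ be the Laplacian of a weighted graph on the samples, and let $\lambda\ge0$. Unmarked norms are Euclidean or Frobenius. The model of [1] with feature budget $s$ is

$$
\min\ F(W,H)=\tfrac12\|X-WH\|^2+\lambda\operatorname{Tr}(HLH^T)\quad\text{s.t.}\quad W\in\mathbb R_+^{p\times r},\ \|W\|_{2,0}\le s,\ H\in\mathbb R_+^{r\times n},
\tag{1}
$$

where $\|W\|_{2,0}$ counts nonzero rows. Plain NMF is the case $\lambda=0$, $s=p$.

Differentiating along $(W/t,tH)$ shows that every local minimizer satisfies

$$\lambda HL=0. \tag{2}$$

This is the scale transfer problem of Gu, Ding and Han [12]. For $\lambda>0$, our results therefore concern factors $H$ that are constant on each component of the graph.

Cohen and Leplat [13] study slow convergence caused by the scaling of regularized factors. The mechanism here is different and is present when $\lambda=0$. It involves the directions $(WE,-EH)$, which Krone and Kubjas [15] use to study uniqueness of NMF.

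### 2.2 Extrapolated block methods

Inertial versions of PALM are analyzed in [5, 6, 8] through the Kurdyka–Łojasiewicz property, and an adaptive momentum rule like that of [1] appears in [7]. These works give convergence guarantees and no lower bounds. Known lower bounds for momentum methods, such as [16], construct a hard function within a class. Locally, alternating least squares is known to behave like block Gauss–Seidel on the Hessian [14], which motivates the coupling number $\chi$ below.

Two lines of work are closest to ours. Ang and Gillis [9] observe that passing an extrapolated factor to the update of the other factor generally outperforms the scheme of Xu and Yin, and they ask for a theory that quantifies the acceleration. Chambolle and Pock [10] and Chambolle, Tan and Vaiter [11] prove acceleration by joint extrapolation for convex two-block problems with quadratic coupling. Our Lemma 2 and Theorem 1(iii) are local versions of their argument. To our knowledge, the instance-wise characterization for accPALM and the lower bounds in terms of zeros are new.

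## 3 Proposed framework

This section defines the iterations and the local condition numbers, and then proves the bounds.

### 3.1 Algorithms based on PALM

Fix $\gamma\ge1$; the choice in [1] is $\gamma=1$. Put

$$c(H)=\gamma\|H\|_2^2,\qquad d(W)=\gamma(\|W\|_2^2+2\lambda\|L\|_2).$$

Write $z^k=(W^k,H^k)$ and start from $z^{-1}=z^0$. Given momenta $\beta_k,\beta_k'\in[0,\bar\beta]$ with $\bar\beta\le1$, set

$$
\begin{aligned}
\widetilde W^k&=W^k+\beta_k(W^k-W^{k-1}),\qquad \widetilde H^k=H^k+\beta_k'(H^k-H^{k-1}),\\
W^{k+1}&=RS_s\Big(\big[\widetilde W^k-\nabla_WF(\widetilde W^k,\widehat H^k)/c(\widehat H^k)\big]_+\Big),\\
H^{k+1}&=\big[\widetilde H^k-\nabla_HF(W^{k+1},\widetilde H^k)/d(W^{k+1})\big]_+ .
\end{aligned}
\tag{3}
$$

Here $RS_s$ keeps the $s$ rows of largest norm. We call (3) **accPALM** if $\widehat H^k=H^k$, and the **joint iteration** if $\widehat H^k=\widetilde H^k$. PALM is the case $\bar\beta=0$.

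Algorithm 3 of [1] also applies a descent test and repeats a rejected step without extrapolation. With the step constants evaluated as in (3), the repeated step is a step with zero momentum. Lower bounds for all momentum sequences thus cover that algorithm with any test and any update rule for $\beta_k$.

### 3.2 Local condition numbers

Superscripts $i$ denote rows.

**Assumption 1.** The point $z^*=(W_*,H_*)$ is a local minimizer of (1), and both factors have rank $r$. The set $S$ of nonzero rows of $W_*$ has size $s$ and is stable:

$$\min_{i\in S}\|w_*^i\|>\max_{i\notin S}\|x^iH_*^T\|/c(H_*).$$

The last condition is void if $s=p$.

At $z^*$, the two sides are norms of rows that $RS_s$ compares. By continuity, (3) selects $S$ whenever $z^k$ and $z^{k-1}$ are near $z^*$. Feasible points near $z^*$ also have support $S$. We therefore delete the other rows, which only add a constant to $F$. The data become $Y=X_S$, and the feasible set becomes a nonnegative orthant $\mathcal C$.

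Let $\Phi=F-F(z^*)$. Fix a closed ball about $z^*$ in which $\Phi\ge0$ on $\mathcal C$, and let $\mathcal M$ be the set of points of $\mathcal C$ in this ball with $\Phi=0$.

Let $Q=\nabla^2F(z^*)$, let $D$ be its block diagonal part, and let $\Lambda=\operatorname{diag}(c(H_*)I,d(W_*)I)$. We write $\langle x,y\rangle_G=\langle x,Gy\rangle$ and $\|x\|_G^2=\langle x,x\rangle_G$. Thus, for $x=(U,V)$,

$$\|x\|_D^2=\|UH_*\|^2+\|W_*V\|^2+2\lambda\operatorname{Tr}(VLV^T).$$

We abbreviate $\|(0,V)\|_D$ to $\|V\|_D$. We have $0\prec D\preceq\Lambda$. Put $M=\Lambda-D$, and let the *block condition number* $b\ge1$ be the least number with $\Lambda\preceq bD$.

For $\phi\in[0,1]$, define

$$
G_\phi=D+\phi M,\qquad K(\phi)=\limsup_{z\to z^*,\ z\in\mathcal C\setminus\mathcal M}\frac{\operatorname{dist}_{G_\phi}(z,\mathcal M)^2}{2\Phi(z)}\in[0,\infty].
$$

We call $\chi=K(0)$ the *coupling number* and $\kappa=K(1)$ the *condition number*. Comparing the norms gives

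$$\max\{\chi,\phi\kappa\}\le K(\phi)\le\kappa\le b\chi, \tag{4}$$

with the convention $0\cdot\infty=0$.

The *quartering time* $T(\bar\beta)$ is the least $N$ with the following property. From every $z^0\in\mathcal C$ close enough to $z^*$, some momenta in $[0,\bar\beta]$ make accPALM reach $\Phi(z^k)\le\Phi(z^0)/4$ for some $k\le N$. If there is no such $N$, then $T(\bar\beta)=\infty$. The momenta may depend on the instance and on $z^0$ in any way. We will compare $T(\bar\beta)$ with

$$N_*(\bar\beta)=\inf\big\{\max\{K(\phi),1/\phi\}:\ 0<\phi\le1,\ \phi\ge1-\bar\beta\big\}.$$

The upper bounds need one more condition.

**Assumption 2.** $Q$ is positive semidefinite on $\mathcal V=\{x: x_i=0\text{ whenever }\nabla_iF(z^*)>0\}$.

This holds under strict complementarity, by the second-order necessary condition. It also holds when $W_*H_*=Y$, by (11) below.

### 3.3 Complexity analysis

Assumption 1 is in force from now on. Write $v^k=z^k-z^{k-1}$, $\tilde z^k=(\widetilde W^k,\widetilde H^k)$ and $\Phi_k=\Phi(z^k)$. Let $\Lambda_k$ be the block diagonal operator of the two step constants in (3). Let $D_k$ have blocks $\nabla_W^2F(\cdot,\widehat H^k)$ and $\nabla_H^2F(W^{k+1},\cdot)$, and put $M_k=\Lambda_k-D_k\succeq0$.

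A *subgradient* at $z\in\mathcal C$ means an element $\xi$ of $\nabla F(z)+N_{\mathcal C}(z)$, where $N_{\mathcal C}$ is the normal cone. Equivalently,

$$\langle\nabla F(z),z-u\rangle\le\langle\xi,z-u\rangle\quad\text{for all }u\in\mathcal C. \tag{5}$$

**Lemma 1** (One-step estimates). *Let $z^{k-1},z^k\in\mathcal C$ be near $z^*$.*

*(i) For both iterations, the following vector is a subgradient at $z^{k+1}$:*

$$\xi^{k+1}=\big(\nabla_WF(z^{k+1})-\nabla_WF(W^{k+1},\widehat H^k),\,0\big)-M_k(z^{k+1}-\tilde z^k).$$

*(ii) For accPALM,*

$$\Phi_{k+1}+\tfrac12\|v^{k+1}\|_{\Lambda_k}^2+\tfrac12\|z^{k+1}-\tilde z^k\|_{M_k}^2\le\Phi_k+\tfrac{\bar\beta^2}2\|v^k\|_{M_k}^2. \tag{6}$$

*Proof.* Since $F$ is quadratic in $W$, the point $W^{k+1}$ minimizes

$$F(W,\widehat H^k)+\tfrac12\|(W-\widetilde W^k,0)\|_{M_k}^2$$

over $W\ge0$. This quadratic has Hessian $c(\widehat H^k)I$. Likewise, $H^{k+1}$ minimizes $F(W^{k+1},H)+\frac12\|(0,H-\widetilde H^k)\|_{M_k}^2$ over $H\ge0$, and the Hessian is $d(W^{k+1})I$. The two optimality conditions give (i).

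For (ii), compare the two minimizers with $W^k$ and $H^k$ using strong convexity, and add. The terms $F(W^{k+1},H^k)$ cancel because $\widehat H^k=H^k$. ∎

In the rest of this subsection, $e=\Phi(z^0)>0$. The symbols $O$ and $o$ refer to $z^0\to z^*$ with the number of iterations fixed, uniformly in the momenta. In this limit the iterates tend to $z^*$, so $\Lambda_k\to\Lambda$ and $M_k\to M$.

For accPALM, induction in (6) gives $\|v^k\|=O(\sqrt e)$. Put $\psi=1-\bar\beta^2$, so that $\Lambda-\bar\beta^2M=G_\psi$. Summing (6) yields

$$\Phi_k+\tfrac12\|v^k\|_\Lambda^2+\tfrac12\sum_{j<k}\|v^j\|_{G_\psi}^2\le e+o(e). \tag{7}$$

Since $G_\psi\succeq D$, every step is charged its squared $D$-length, even when $\bar\beta=1$.

**Lemma 2** (Comparison inequality). *Let Assumption 2 hold, and let $\bar z\in\mathcal M$ satisfy $\|z^0-\bar z\|=O(\sqrt e)$. Let $u=(u_W,u_H)=\bar z+\alpha(z^k-\bar z)$ with $\alpha\in[0,1]$. For both iterations, $\Phi(u)\le\alpha\Phi_k+o(e)$ and*

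$$\Phi_{k+1}-\Phi(u)\le\langle\tilde z^k-z^{k+1},z^{k+1}-u\rangle_M+\tfrac12\|\widehat H^k-u_H\|_D^2-\tfrac12\|H^{k+1}-u_H\|_D^2+o(e). \tag{8}$$

*Proof.* The point $\bar z$ is a local minimizer, so both projected gradient steps fix it for all step sizes. Projection is nonexpansive, and hence $\|z^k-\bar z\|=O(\sqrt e)$.

Consider a coordinate $i$ with $\nabla_iF(z^*)>0$. Then $\bar z_i=0$, and $z_i^k=0$ for $k\ge1$. Also, $\langle\nabla F(\bar z),z^0-\bar z\rangle=O(e)$ is a sum of nonnegative terms, so $z_i^0=O(e)$. Every $z^k-\bar z$ is therefore within $O(e)$ of $\mathcal V$. It follows that $\langle x,Qx\rangle\ge-o(e)$ for every linear combination $x$ of these vectors with bounded coefficients. Taylor expansion at $\bar z$ now gives the first claim.

Put $a=z^{k+1}-u$ and $y=(0,H^{k+1}-\widehat H^k)$. By Taylor expansion, (5) and Lemma 1(i),

$$\Phi_{k+1}-\Phi(u)+\tfrac12\langle a,Qa\rangle\le\langle(Q-D)y,a\rangle+\langle\tilde z^k-z^{k+1},a\rangle_M+o(e).$$

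We have $\langle a-y,Q(a-y)\rangle\ge-o(e)$ and $\langle y,Qy\rangle=\|y\|_D^2$. Hence

$$\langle(Q-D)y,a\rangle\le\tfrac12\langle a,Qa\rangle+\tfrac12\|y\|_D^2-\langle y,a\rangle_D+o(e).$$

Completing the square in the $H$-block gives (8). ∎

**Theorem 1** (Local complexity). *Let Assumption 1 hold and let $\bar\beta\in[0,1]$.*

*(i) The quartering time satisfies*

$$T(\bar\beta)\ge\max\Big\{\frac\chi3,\ \frac{\sqrt\kappa}2,\ \frac{(1-\bar\beta^2)\kappa}3,\ \frac{N_*(\bar\beta)}7\Big\}.$$

*(ii) Under Assumption 2, $T(\bar\beta)\le15N_*(\bar\beta)$. More precisely, let $0<\phi\le1$ and $K(\phi)<\infty$. With constant momentum $1-\phi$ and no descent test, accPALM quarters the gap within $4K(\phi)+10/\phi+1$ iterations from every start near $z^*$.*

*(iii) Under Assumption 2, let $\kappa<\infty$. With momenta $\max\{0,(k-1)/(k+2)\}$ and no descent test, the joint iteration quarters the gap within $4\sqrt\kappa+1$ iterations from every start near $z^*$.*

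*Proof.* (i) We use the principle that linear convergence forces quadratic growth [17], in the metrics supplied by (7).

Suppose $N=T(\bar\beta)<\infty$, and take a run with $e':=\Phi_k\le e/4$ and $k\le N$. By (7) and Cauchy–Schwarz,

$$\|z^k-z^0\|_{G_\psi}^2\le2N(e-e'+o(e)),\qquad\|z^k-z^0\|_\Lambda^2\le2N^2(e+o(e)).$$

Since $e'\le e/4$, we have $e-e'\le3(\sqrt e-\sqrt{e'})^2$ and $e\le4(\sqrt e-\sqrt{e'})^2$. Put $\phi=\max\{\psi,1/N\}$, so that $G_\phi\preceq G_\psi+\Lambda/N$. Then

$$\|z^k-z^0\|_G\le\sqrt{2m+o(1)}\,(\sqrt e-\sqrt{e'}) \tag{9}$$

for each of the pairs $(G,m)=(G_\psi,3N)$, $(\Lambda,4N^2)$ and $(G_\phi,7N)$.

Start a new run from $z^k$ at rest and repeat, stopping if the gap becomes zero. The right sides of (9) telescope. By induction, all restart points stay within $O(\sqrt e)$ of $z^0$, so the construction can continue. The restart points converge to a point of $\mathcal M$, and hence

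$$\operatorname{dist}_G(z^0,\mathcal M)^2\le(2m+o(1))e.$$

This holds for all $z^0$ near $z^*$. Thus $K(\psi)\le3N$, $\kappa\le4N^2$ and $K(\phi)\le7N$. Now use (4), together with $\phi\ge1-\bar\beta$ and $1/\phi\le N$.

(ii) Let $\beta=1-\phi$. Let $\bar z$ be a $G_\phi$-nearest point of $\mathcal M$ to $z^0$, and put $x^k=z^k-\bar z$. Lemma 2 with $u=\bar z$ gives

$$\Phi_k\le-\langle v^k-\beta v^{k-1},x^k\rangle_M+\tfrac12\|x_H^{k-1}\|_D^2-\tfrac12\|x_H^k\|_D^2+o(e).$$

The inner product equals

$$\beta\big(\langle v^k,x^k\rangle_M-\langle v^{k-1},x^{k-1}\rangle_M\big)+\phi\langle v^k,x^k\rangle_M-\beta\langle v^{k-1},v^k\rangle_M,$$

and $2\langle v^k,x^k\rangle_M\ge\|x^k\|_M^2-\|x^{k-1}\|_M^2$. Sum over $k=1,\dots,N$ and use

$$-\beta\langle v^N,x^N\rangle_M-\tfrac\phi2\|x^N\|_M^2\le\tfrac1{2\phi}\|v^N\|_M^2 .$$

This gives

$$\sum_{k=1}^N\Phi_k\le\tfrac12\|x^0\|_{G_\phi}^2+\tfrac1{2\phi}\|v^N\|_M^2+\beta\sum_{k=1}^N\|v^k\|_M^2+o(e). \tag{10}$$

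By (6) and (7) with $\bar\beta=\beta$, the following hold up to $o(e)$:

$$\Phi_N\le\Phi_k+\tfrac{\beta^2}2\|v^k\|_M^2\ \ (k\le N),\qquad\|v^N\|_M^2\le2e,\qquad\sum_{k=1}^N\|v^k\|_M^2\le\frac{2e}{\phi(1+\beta)}.$$

Since $(2\beta+\beta^2)/(1+\beta)\le3/2$, combining these with (10) yields

$$N\Phi_N\le\big(K(\phi)+\tfrac5{2\phi}+o(1)\big)e.$$

Any integer $N>4K(\phi)+10/\phi$ therefore suffices. Taking the infimum over $\phi$ gives $T(\bar\beta)\le15N_*(\bar\beta)$.

(iii) Let $\bar z$ be a $\Lambda$-nearest point of $\mathcal M$ to $z^0$, and put $x^k=z^k-\bar z$. Let $\Theta$ be $M$ plus the $H$-block of $D$, so that $0\preceq\Theta\preceq\Lambda$. As $\widehat H^k=\widetilde H^k$, inequality (8) implies

$$\Phi_{k+1}+\tfrac12\|z^{k+1}-u\|_\Theta^2\le\Phi(u)+\tfrac12\|\tilde z^k-u\|_\Theta^2+o(e).$$

Following [18], put $t_k=(k+1)/2$ and $y^k=x^k+(t_k-1)v^k$, and take $\alpha=1-1/t_{k+1}$. Then $t_{k+1}(\tilde z^k-u)=y^k$ and $t_{k+1}(z^{k+1}-u)=y^{k+1}$. Hence

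$$t_{k+1}^2\Phi_{k+1}+\tfrac12\|y^{k+1}\|_\Theta^2\le(t_{k+1}^2-t_{k+1})\Phi_k+\tfrac12\|y^k\|_\Theta^2+o(e).$$

Since $t_1=1$ and $t_{k+1}^2-t_{k+1}\le t_k^2$, we get $\Phi_N\le(4\kappa+o(1))e/(N+1)^2$ for $N\ge1$. Take $N=\lfloor4\sqrt\kappa\rfloor+1$. ∎

In particular, $T(0)\le15\max\{b\chi,1\}\le45\,b\,T(1)$ under both assumptions. So on each instance, momentum shortens the quartering time of PALM by a factor of at most $45b$.

### 3.4 Convergence analysis at exact factorizations

In this subsection $W_*H_*=Y$; the discarded features need not be fitted. By (2), $\nabla F$ vanishes on $\mathcal M$, and

$$\|(U,V)\|_Q^2=\|UH_*+W_*V\|^2+2\lambda\operatorname{Tr}(VLV^T). \tag{11}$$

Let $\mathcal I\subseteq S$ index the rows of $W_*$ that contain a zero, and let $\mathcal J$ index the columns of $H_*$ that contain a zero. Let $P_{\mathcal I},P_{\mathcal J}$ be the coordinate projections. Let $\Pi_c,\Pi_r$ be the orthogonal projections onto the column and row spaces of $Y$. The *leverage of the zeros* is

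$$\tau=\|P_{\mathcal I}\Pi_c\|_2^2+\|\Pi_rP_{\mathcal J}\|_2^2 .$$

The leverage score of sample $j$ is $\ell_j=\|\Pi_re_j\|^2$, and the $n$ scores sum to $r$. Feature scores are defined in the same way. The number $\tau$ is at most the sum of the scores over $\mathcal I$ and $\mathcal J$.

Write $\delta(z)=\operatorname{dist}_D(z,\mathcal M)$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_D$. For $E\in\mathbb R^{r\times r}$, put $|E|=\|W_*EH_*\|$ and

$$\mu(E)=(W_*E,-EH_*),\qquad\mu_0(E)=(P_{\mathcal I}W_*E,-EH_*P_{\mathcal J}),\qquad\mu_+(E)=\mu(E)-\mu_0(E).$$

The direction $\mu_+(E)$ changes only entries that are positive at $z^*$.

**Lemma 3** (Mixing directions).

*(i) We have $Q\mu(E)=0$, $\|\mu(E)\|_D^2=2|E|^2$, and*

$$\|\mu_0(E)\|_Q^2\le\|\mu_0(E)\|_D^2=\langle\mu_0(E),\mu(E)\rangle_D\le\tau|E|^2.$$

*(ii) Let $x=(U,V)$ and $E=W_*^\dagger U$, where $\dagger$ denotes the pseudoinverse. Then $|E|\le\|x\|_D$ and $\|x-\mu(E)\|_D=\|x\|_Q$.*

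*Proof.* If $\lambda>0$, then by (2) adjacent samples have equal columns in $H_*$. Thus $\lambda H_*P_{\mathcal J}L=0$, and no graph term occurs in (i).

Put $R=W_*EH_*$. The first two identities follow from (11) and the definition of $D$. Since $\langle P_{\mathcal I}R,RP_{\mathcal J}\rangle\ge0$,

$$\|\mu_0(E)\|_Q^2=\|P_{\mathcal I}R-RP_{\mathcal J}\|^2\le\|P_{\mathcal I}R\|^2+\|RP_{\mathcal J}\|^2.$$

The right side equals both $\|\mu_0(E)\|_D^2$ and $\langle\mu_0(E),\mu(E)\rangle_D$. It is at most $\tau\|R\|^2$ because $R=\Pi_cR\Pi_r$.

For (ii), we have $W_*E=\Pi_cU$, so $|E|\le\|UH_*\|\le\|x\|_D$. Moreover,

$$\|x-\mu(E)\|_D^2=\|(I-\Pi_c)UH_*\|^2+\|\Pi_cUH_*+W_*V\|^2+2\lambda\operatorname{Tr}(VLV^T),$$

which equals (11) by orthogonality. ∎

**Theorem 2** (Few zeros force strong coupling). *Let Assumption 1 hold, with $W_*H_*=Y$ and $\tau>0$.*

*(i) We have $\chi\ge2/\tau-2$. Consequently, $T(\bar\beta)\ge\frac23(1/\tau-1)$ for every $\bar\beta\in[0,1]$.*

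*(ii) Suppose that $W_*$ is positive on $S$, and that the zeros of $H_*$ lie in one row and in identical columns. Then $\chi\le(1+\sqrt{2/\tau})^2$.*

*Proof.* Since $\tau>0$, there is a zero $(W_*)_{ia}$ in a nonzero row or a zero $(H_*)_{aj}$ in a nonzero column. Define $f(E)=-(W_*E)_{ia}$ in the first case and $f(E)=(EH_*)_{aj}$ in the second. This is a nonzero linear functional. Let $E_0$ maximize $f$ subject to $|E_0|=1$. Then $\langle\mu(E_0),\mu(E)\rangle_D$ is a fixed positive multiple of $f(E)$.

(i) We may assume $\tau<1$. For small $t>0$, the point $z_t=z^*+t\mu_+(E_0)$ lies in $\mathcal C$. Lemma 3(i) gives

$$2\Phi(z_t)\le\tau t^2+O(t^3),\qquad\langle\mu(E_0),z_t-z^*\rangle_D\ge(2-\tau)t.$$

Let $\bar z$ be a $D$-nearest point of $\mathcal M$ to $z_t$. It is a factorization of the rank-$r$ matrix $Y$ and lies within $O(t)$ of $z^*$. So, for some $E=O(t)$,

$$\bar z=\big(W_*(I+E),(I+E)^{-1}H_*\big)=z^*+\mu(E)+O(t^2).$$

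Nonnegativity of $\bar z$ at the chosen zero gives $f(E)\le O(t^2)$. Hence $\langle\mu(E_0),\bar z-z^*\rangle_D\le O(t^2)$. Since $\|\mu(E_0)\|_D=\sqrt2$,

$$\delta(z_t)\ge(2-\tau)t/\sqrt2-O(t^2).$$

In particular $z_t\notin\mathcal M$, and $\chi\ge(2-\tau)^2/(2\tau)\ge2/\tau-2$. Theorem 1(i) gives the bound on $T$.

(ii) Let $a$ be the row containing the zeros, fix $j\in\mathcal J$, and put $w=\|e_a^TW_*^\dagger\|$. The vectors $\Pi_re_j$ for $j\in\mathcal J$ coincide, so $\tau=|\mathcal J|\ell_j$. From $f(E)=e_a^TW_*^\dagger(W_*EH_*)\Pi_re_j$ we get $f(E_0)=w\sqrt{\ell_j}$.

For $z=(W,H)\in\mathcal C$ near $z^*$, put

$$B=W_*^\dagger W,\qquad z'=(W',H')=(W_*B,B^{-1}H_*),\qquad x=(U,V)=z-z'.$$

Both $\Phi$ and $\nabla F$ vanish at $z'$, and $W_*^\dagger U=0$. Lemma 3(ii) therefore gives $2\Phi(z)=(1+o(1))\|x\|_D^2$ as $z\to z^*$.

If $z'\ge0$, then $\delta(z)\le\|x\|_D$. Otherwise the only negative entries of $z'$ are $H'_{aj}=-\varepsilon$ for $j\in\mathcal J$, and

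$$|\mathcal J|\varepsilon^2\le\|e_a^TV\|^2\le w^2\|x\|_D^2.$$

The curve $t\mapsto(W'(I+tE_0)^{-1},(I+tE_0)H')$ then reaches $\mathcal M$ at

$$t=(1+o(1))\frac{\varepsilon}{w\sqrt{\ell_j}}\le(1+o(1))\frac{\|x\|_D}{\sqrt\tau}.$$

Its speed in the $D$-norm is $\sqrt2+o(1)$. In both cases, $\delta(z)\le(1+\sqrt{2/\tau}+o(1))\sqrt{2\Phi(z)}$. ∎

Theorem 2 concerns one reduction of the gap, starting from rest. A rule might still build up speed over a long run. The next lemma is the tool that excludes this: wherever the gap is much larger than $\tau\delta^2$, every subgradient is large.

**Lemma 4** (Gap estimate). *Under the hypotheses of Theorem 2(i), every $z\in\mathcal C$ near $z^*$ and every subgradient $\xi$ at $z$ satisfy*

$$\Phi(z)\le2\tau\,\delta(z)^2+4\|\xi\|_*^2 .$$

*Proof.* Let $\bar z$ be a $D$-nearest point of $\mathcal M$ to $z$. Put $x=z-\bar z$, $\delta=\|x\|_D$, $\rho=\|x\|_Q$ and $g=\sqrt\tau\,\delta$. As $z\to z^*$,

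$$\nabla F(z)=Qx+o(\delta),\qquad2\Phi(z)=\rho^2+o(\delta^2).$$

Take $E$ as in Lemma 3(ii). The point $u=\bar z+\mu_+(E)$ lies in $\mathcal C$, and $z-u=(x-\mu(E))+\mu_0(E)$. Lemma 3 gives

$$\|z-u\|_D\le\rho+g,\qquad\langle Qx,z-u\rangle\ge\rho(\rho-g).$$

By (5), $\rho(\rho-g)\le(\|\xi\|_*+o(\delta))(\rho+g)$. If $\rho>g$, then $\rho+g<2\rho$. So in all cases $\rho\le g+2\|\xi\|_*+o(\delta)$. Squaring gives $\Phi(z)\le(\tau+o(1))\delta^2+4\|\xi\|_*^2$, and $\tau>0$ is fixed. ∎

We also use the nonsmooth Łojasiewicz inequality [19, Theorem 3.1]. It applies at critical points of subanalytic functions that are continuous on a closed domain, and hence to the polynomial $F$ restricted to $\mathcal C$. It gives $C>0$ and $\vartheta\in[\frac12,1)$ such that

$$\Phi(z)^\vartheta\le C\|\xi\|_* \tag{12}$$

for all $z\in\mathcal C$ near $z^*$ and all subgradients $\xi$ at $z$.

**Theorem 3** (Convergence rate). *Let Assumption 1 hold, with $W_*H_*=Y$ and $0<\tau\le10^{-5}/b$. For a small enough open neighborhood $\mathcal U$ of $z^*$, let*

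$$\Omega=\{z\in\mathcal C\cap\mathcal U:\ \Phi(z)<10^{-4}\delta(z)^2/b\}.$$

*This set is open in $\mathcal C$ and has $z^*$ in its closure. For every $z^0\in\Omega$ and all momenta in $[0,1]$, accPALM converges to a point of $\mathcal M$, and*

$$\delta(z^k)\ge\tfrac14e^{-32\tau k}\delta(z^0)\quad\text{for all }k,\qquad\limsup_{k\to\infty}\Phi(z^k)^{1/k}\ge e^{-64\tau}.$$

*Proof.* Openness follows from continuity. For small $t$, the points $z_t$ in the proof of Theorem 2 satisfy $\Phi(z_t)\le\tau\delta(z_t)^2$, so they lie in $\Omega$.

*Step 1: energy estimates.* Put

$$\mathcal E_k=\Phi_k+\tfrac12\|v^k\|^2_{\Lambda-3D/4},\qquad\Delta_k=\mathcal E_{k-1}-\mathcal E_k,\qquad\nu_k=\|v^k\|_D,\qquad\delta_k=\delta(z^k).$$

Choose a ball $\mathcal B$ about $z^*$ so small that the following hold whenever $z^{k-2},z^{k-1}\in\mathcal B\cap\mathcal C$:

- Lemma 1 applies, and Lemma 4 and (12) hold at $z^k$.
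- $\mathcal E_{k-1}\le1$, $\Lambda_{k-1}\succeq\Lambda-D/4$, and $M_{k-1}\preceq\Lambda-3D/4$.
- The first term of $\xi^k$ in Lemma 1(i) has dual norm at most $\sqrt2\,\nu_k$.

The last condition can be met because the mixed Hessian at $z^*$ is the form $\langle UH_*,W_*V\rangle$, which has norm at most one with respect to $D$.

Put $a_k=\|z^k-\tilde z^{k-1}\|_{M_{k-1}}$. From (6), the bound $M_{k-1}\preceq bD$, and Cauchy–Schwarz,

$$\Delta_k\ge\tfrac14\nu_k^2+\tfrac12a_k^2,\qquad\|\xi^k\|_*^2\le(\sqrt2\nu_k+\sqrt b\,a_k)^2\le10b\Delta_k,\qquad\mathcal E_k\le\Phi_k+2b\Delta_k. \tag{13}$$

Lemma 4 now gives

$$\mathcal E_{k-1}\le2\tau\delta_k^2+43b\Delta_k. \tag{14}$$

*Step 2: the run stays in $\mathcal B$.* This is the usual capture argument [20]. By (12) and (13), $\mathcal E_{k-1}^\vartheta\le C'\sqrt{\Delta_k}$ for a constant $C'$. Concavity gives

$$\nu_k\le2\sqrt{\Delta_k}\le\frac{2C'}{1-\vartheta}\big(\mathcal E_{k-1}^{1-\vartheta}-\mathcal E_k^{1-\vartheta}\big).$$

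So if $z^0,\dots,z^{k-1}\in\mathcal B$, the path up to $z^k$ has length $O(\Phi_0^{1-\vartheta})$, uniformly in $k$. For small $\mathcal U$, induction keeps the whole run in $\mathcal B$. The path has finite length, and $\mathcal E_k\to0$ because $\Delta_k\to0$. The limit therefore lies in $\mathcal M$.

*Step 3: two kinds of steps.* Put $\sigma_k=\sqrt{\mathcal E_k}$. Then

$$\delta_{k-1}-\delta_k\le\nu_k\le2\sqrt{\Delta_k},\qquad\Delta_k\le2\sigma_{k-1}(\sigma_{k-1}-\sigma_k).$$

Call an index $k\ge1$ *slow* if $\mathcal E_{k-1}\le4\tau\delta_k^2$, and *fast* otherwise.

If $k$ is fast, (14) gives $\sigma_{k-1}\le10\sqrt{b\Delta_k}$. Since $b\tau\le10^{-5}$, it follows that

$$\nu_k\le40\sqrt b\,(\sigma_{k-1}-\sigma_k)\le\frac{\sigma_{k-1}-\sigma_k}{4\sqrt\tau}. \tag{15}$$

If $k$ is slow, then $\nu_k^2\le16\sqrt\tau\,\delta_k(\sigma_{k-1}-\sigma_k)$. The arithmetic–geometric mean inequality gives

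$$\nu_k\le\frac{\sigma_{k-1}-\sigma_k}{4\sqrt\tau}+16\tau\delta_k. \tag{16}$$

Define the potential

$$\Psi_k=\delta_k-\frac{\sigma_k}{4\sqrt\tau}.$$

At a fast index, (15) gives $\Psi_k\ge\Psi_{k-1}$. At a slow index, $\Psi_k\ge\delta_k/2$, so (16) gives $\Psi_{k-1}\le(1+32\tau)\Psi_k$.

*Step 4: the distance bound.* Before the first slow index, (15) and $z^0\in\Omega$ give

$$\delta_k\ge\delta_0-40\sqrt{b\Phi_0}\ge0.6\,\delta_0.$$

Since $\delta_k\to0$, a first slow index $m$ exists. There $\nu_m\le2\sigma_{m-1}\le4\sqrt\tau\,\delta_m$. Hence $\delta_m\ge\delta_0/2$ and $\Psi_m\ge\delta_0/4$. By Step 3, for $k\ge m$,

$$\delta_k\ge\Psi_k\ge\tfrac14(1+32\tau)^{-(k-m)}\delta_0 .$$

This proves the distance bound.

*Step 5: the objective bound.* We have $\frac{2b}{2b+1}\le1-\frac1{3b}<e^{-64\tau}$. If the last claim failed, then $\Phi_k=O(P^k)$ for some $P$ with $\frac{2b}{2b+1}<P<e^{-64\tau}$. By (13),

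$$(2b+1)\mathcal E_k\le\Phi_k+2b\,\mathcal E_{k-1},$$

so $\mathcal E_k=O(P^k)$. Then $\delta_k\le\sum_{j>k}\nu_j\le2\sum_{j\ge k}\sigma_j=O(P^{k/2})$, which contradicts Step 4. ∎

## 4 Application to synthetic data

The results of this section are analytical. The rank $r\ge2$ and the factor $\gamma$ are fixed. A uniform vector in $[0,1]^r$ has second moment matrix $\Sigma=I/12+\mathbf 1\mathbf 1^T/4$, with extreme eigenvalues $1/12$ and $(3r+1)/12$.

### 4.1 Random low-rank data

The following model is a common NMF benchmark, used for example in [9].

**Corollary 1.** *Let $\lambda=0$, $s=p$ and $X=W_0H_0$, where the factors have independent entries uniform on $[0,1]$. As $p,n\to\infty$, with probability tending to one there is a global minimizer with the following properties.*

*(i) The quartering time satisfies $T(1)\ge n/(20r)$.*

*(ii) On a relatively open set of starts accumulating at this minimizer, every accPALM run with momenta in $[0,1]$ satisfies $\delta(z^k)\ge\frac14e^{-416rk/n}\delta(z^0)$ for all $k$.*

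*At the same minimizer, $T(0)=O(n)$, and the joint iteration of Theorem 1(iii) quarters the gap locally in $O(\sqrt n)$ iterations. These two bounds hold in probability.*

*Proof.* Almost surely, $t=\min_j(H_0)_{1j}/(H_0)_{2j}$ is attained at a single index $j$. The pair

$$W_*=W_0(I+te_1e_2^T),\qquad H_*=(I-te_1e_2^T)H_0$$

is a nonnegative full-rank factorization of $X$ with exactly one zero. So Assumptions 1 and 2 hold, and

$$\tau=\ell_j=h_j^T(H_0H_0^T)^{-1}h_j,$$

where $h_j$ is column $j$ of $H_0$.

In probability, $t\to0$, and both $H_0H_0^T/n$ and $W_0^TW_0/p$ tend to $\Sigma$. Hence $b\to\gamma(3r+1)$, and $\tau\le13r/n$ with probability tending to one. Theorems 2(i) and 3 give (i) and (ii).

For the upper bounds, note that $\tau\ge(H_0)_{2j}^2/(rn)$. Condition on all $n$ ratios. On the event $t\le1$, the entry $(H_0)_{2j}$ has density $2x$ on $[0,1]$. Thus $1/\tau=O(n)$ in probability. Theorem 2(ii) and (4) give $\kappa=O(n)$, and Theorem 1(ii) and (iii) finish the proof. ∎

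### 4.2 Data with a unique solution, a graph and noise features

The previous model also has minimizers without zeros, to which Theorem 2 does not apply. In the next model all global minimizers have the same small $\tau$.

Let $W_*$ have $s$ rows: those of $I_r$, followed by independent uniform rows. Let $H_*$ consist of the columns of $I_r$ and further independent uniform columns, with each column repeated $m$ times, for $n$ columns in all. Take any $\lambda\ge0$ and any graph whose edges join copies of the same column. Form $X$ by appending nonnegative noise rows to $Y=W_*H_*$, each shorter than every row of $Y$.

A global minimizer must then select the rows of $Y$ and fit them exactly. Since $Y$ contains $I_r$ as a submatrix, the corresponding $r\times r$ blocks of its two factors are nonnegative and mutually inverse. They are therefore scaled permutation matrices. So all global minimizers arise from $(W_*,H_*)$ by scaling and permuting the components.

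These operations preserve $\tau$. As $s$ and $n/m$ tend to infinity, in probability,

$$\tau=\|(W_*^TW_*)^{-1}\|_2+m\|(H_*H_*^T)^{-1}\|_2=(12+o(1))\Big(\frac1s+\frac mn\Big).$$

By Theorem 2, every global minimizer with a stable feature set satisfies

$$T(1)\ge\Big(\frac1{36}-o(1)\Big)\min\Big\{s,\frac nm\Big\}.$$

Stability holds at $(W_*,H_*)$ when the noise rows are small enough.

## 5 Conclusion

Near a minimizer satisfying Assumptions 1 and 2, the best quartering time of accPALM over all momenta in $[0,1]$ lies between $N_*(1)/7$ and $15N_*(1)$. It is always at least one third of the coupling number. At exact factorizations, the coupling number is large whenever the zeros have small positive leverage, so well-conditioned data can require a number of iterations linear in their size. On such data, no tuning of the momentum within $[0,1]$ improves the order of this count, while evaluating the first gradient at $\widetilde H^k$ gives a square-root bound.

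The lower bounds include the descent test of [1], but the upper bounds are proved without it. Longer steps, momenta above one, and schemes with two extrapolation points [5, 8] are outside the analysis.
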